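\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage{algorithm, algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rmk}{Remark}
\newtheorem{pro}{Problem}
\newtheorem{eg}{Example}

\title{Simplifying Fair Top-$k$ Selection: A Convex Hull Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair top-$k$ selection asks for a linear scoring function, as close as possible to a reference one, whose $k$ best candidates meet quotas for several protected groups. For constantly many groups and polylogarithmic $k$, Cai (2026) showed that the problem is solvable in $\tilde O(n)$ time in dimensions $d=2,3$, and in $\tilde O(n^{\lfloor d/2\rfloor})$ expected time for constant $d\ge4$. That proof augments a traversal of a level in a hyperplane arrangement. We give a short proof that constructs no level. It hashes the candidates into polylogarithmically many buckets and compares the vertex lists of polyhedra defined by a few buckets each. Its only geometric subroutine is a convex hull algorithm. The proof handles arbitrary ties, treats both disparity measures at once, and gives a deterministic bound in every dimension.
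\end{abstract}

\section{Introduction}
A common way to choose $k$ out of $n$ candidates is to score each by a weighted sum of $d$ attributes and keep the $k$ best. The result may under-represent some protected groups. One remedy, which still judges everyone by the same rule, is to adjust the weights until the selection meets a lower and an upper quota for each group~\cite{asudeh,cai25,cai26}. The adjustment should be as small as possible.

Ties are an essential part of this problem, so the input cannot be assumed to be in general position.

\begin{eg}
Three applicants with attributes $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$ compete for two places, and the quotas require the first and the third to be admitted. The second applicant's score is always the average of the other two. Hence the only fair weight vector is $(\frac12,\frac12)$, where all three tie. If both attributes of the second applicant increase, however slightly, no fair weight vector remains.
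\end{eg}

\subsection{Our contributions}
We reprove the main algorithmic theorem of Cai~\cite[Theorem~4]{cai26}. It assumes that the number $n_p$ of protected groups is constant, and that $k$ and the number $l$ of constraints on the weights are polylogarithmic in $n$. It states that an optimal fair weight vector can be found in $\tilde O(n)$ time for $d=2,3$, and in $\tilde O(n^{\lfloor d/2\rfloor})$ expected time for constant $d\ge4$. Here $\tilde O$ hides polylogarithmic factors. Our Theorem~\ref{thm:main} gives the same bounds deterministically, and allows $l=O(n)$.

The proof in~\cite{cai26} starts from the single-group algorithm of~\cite{cai25}, which constructs and traverses the $(k-1)$-level of an arrangement. It then adds counters and incidence data for the cells, a backtracking search at ties, a charging argument for degenerate cells, a subdivision into simplices, and a linear program for each fair cell. We replace these by two steps, both based on one observation: \emph{a vertex of a polyhedron survives the addition of new inequalities exactly when it satisfies them}.
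\begin{itemize}
\item After hashing, an optimal weight vector appears at a vertex of the polyhedron defined by at most $d$ buckets (Lemma~\ref{lem:isolate}).
\item The candidates worth selecting there are identified by checking which additions the vertex survives. This is done for all vertices at once (Lemmas~\ref{lem:test} and~\ref{lem:leaders}).
\end{itemize}
We use no result of~\cite{cai25,cai26}, and no bound or algorithm for levels, shallow cuttings or range searching. The convex hull problem, which we do use, is the special case $k=1$ of level construction. For completeness, we also include short proofs of the hardness and verification results of~\cite{cai26}. Those two proofs follow Cai's ideas.

\subsection{Related work}
Asudeh et al.~\cite{asudeh} studied the design of fair linear scoring functions under general fairness constraints. Cai~\cite{cai25} treated one protected group, took ties into account, and obtained fast algorithms for small $k$. The formulation used here, with several groups and a disparity objective, is from~\cite{cai26}, which contains the only earlier proof of the theorem that we know. We keep its observation that tied candidates with the same group memberships are exchangeable. For algorithms that construct levels, see~\cite{abms,ccz}.

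Our tools are classical. Clarkson and Shor~\cite{cs} counted the shallow vertices of an arrangement by exposing them on the envelope of a random sample, and Aronov and Har-Peled~\cite{ah} estimated depth from emptiness tests on samples. In place of sampling we use color-coding~\cite{ayz}, with residues modulo a prime as colors~\cite{fks}. Identifying an isolated item by testing its binary digits is a standard device in group testing~\cite{cm}. The perturbation in Lemma~\ref{lem:test} is that of Charnes~\cite{charnes}, simulated as in~\cite{em}. Our contribution is the way these tools are combined.

\section{Preliminaries and problem definition}
The candidates form the set $C=\{1,\dots,n\}$, with $n\ge2$. Candidate $c$ has a point $p(c)\in\mathbb R^d$. The protected groups are subsets $\mathcal G_1,\dots,\mathcal G_{n_p}$ of $C$, which may overlap, and the \emph{profile} of $c$ is $\{j: c\in\mathcal G_j\}$. Given $k\le n$ and quotas $L_j,U_j$, a set $S\subseteq C$ is \emph{fair} if
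\[
|S|=k\qquad\text{and}\qquad L_j\le|S\cap\mathcal G_j|\le U_j\quad\text{for all }j.
\]
A \emph{weight vector} is a vector $w\in\mathbb R^d$ with $w_i\ge0$ and $\sum_iw_i=1$. A set $S$ of size $k$ is a \emph{top-$k$ subset} for $w$ if $w\cdot p(c)\ge w\cdot p(c')$ whenever $c\in S$ and $c'\notin S$.

Let $V$ be the set of weight vectors that satisfy $l$ given weak linear inequalities. A \emph{solution} is a pair $(w,S)$ in which $w\in V$ and $S$ is a fair top-$k$ subset for $w$. Its \emph{cost}, relative to a reference weight vector $w^o$, is one of the following.
\begin{itemize}
\item \textbf{$w$ difference.} The cost is $\|w-w^o\|_1$. In this case put $u(c)=0$ for all $c$.
\item \textbf{Utility loss.} Let $u(c)$ be the reference score $w^o\cdot p(c)$ divided by the sum of the $k$ largest reference scores (assumed nonzero). The cost is $1-u(S)$, where $u(S)=\sum_{c\in S}u(c)$.
\end{itemize}

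\begin{pro}[Fair Top-$k$ Selection]
Find a solution of minimum cost, or report that there is none.
\end{pro}

\begin{pro}[Fair Top-$k$ Verification]
Decide whether a given weight vector has a fair top-$k$ subset.
\end{pro}

We work in the real RAM model and use convex hull computation in its dual form.

\begin{fact}[Chazelle~\cite{chazelle}]\label{fact:hull}
Fix $d\ge2$. Given $m$ linear inequalities in $d$ unknowns, the vertices of the feasible region can be listed, each with $d$ inequalities that determine it, in deterministic time $O(m\log m+m^{\lfloor d/2\rfloor})$.
\end{fact}

As usual for hull algorithms, the input is inspected only through signs of constant-degree polynomials in constantly many coefficients. This standard property allows such algorithms to run on symbolically perturbed input, which is also how they accept degenerate input~\cite{em}. To obtain just the bounds stated in~\cite{cai26}, the textbook algorithms suffice: \cite{pm} for $d\le3$, and the randomized incremental algorithm~\cite{cs} for $d\ge4$.

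\section{Hardness}
Some restriction on $n_p$ is needed. The three hardness results of~\cite[Section~3]{cai26} can be obtained from one covering instance. Recall that in the $k$-OV problem, we are given sets $A_1,\dots,A_k$ of $n$ vectors each in $\{0,1\}^m$. We must decide whether one vector can be chosen from each set so that no coordinate is $1$ in all chosen vectors.

\begin{thm}[Cai~\cite{cai26}]
Fair Top-$k$ Verification is NP-hard for $d=2$ and unrestricted $n_p$. For each constant $k\ge2$, $k$-OV reduces in linear time to an instance with $kn$ candidates and $n_p=m+k$.
\end{thm}

\begin{proof}
Give all candidates the same point, and set $L_j=1$ and $U_j=k$. The question becomes whether the profiles of some $k$ candidates cover $\{1,\dots,n_p\}$, which is Set Cover. For $k$-OV, turn each $a\in A_i$ into a candidate with profile $\{j\le m:a_j=0\}\cup\{m+i\}$. Then $k$ candidates form a cover exactly when they come from different sets $A_i$ and every coordinate is $0$ in one of them.
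\end{proof}

Thus an $O(n^{k-\delta})$-time algorithm for all $n_p=O(\log n)$, with $\delta>0$ fixed, would give the same bound for $k$-OV with $m=O(\log n)$. This is the conditional lower bound of~\cite{cai26}.

\section{Small $k$ via convex hulls}
Throughout this section, $n_p$ is constant and $k$ is polylogarithmic in $n$.

\subsection{The case of a single weight vector}
Once the relevant candidates are few, a knapsack table finds the best selection.

\begin{lem}\label{lem:table}
Let $F,T\subseteq C$ be disjoint sets of polylogarithmic size. In polylogarithmic time, one can find a fair set $S$ with $F\subseteq S\subseteq F\cup T$ that maximizes $u(S)$, or report that none exists.
\end{lem}

\begin{proof}
Start from $F$ and process the members of $T$ in turn, either adding or skipping each. Discard sets of size greater than $k$. Among sets $X$ with the same counts $(|X|,|X\cap\mathcal G_1|,\dots,|X\cap\mathcal G_{n_p}|)$, keep only one with the largest $u(X)$, since they all have the same fair completions. At most $(k+1)^{n_p+1}$ sets are kept after each step. Return the best fair one at the end.
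\end{proof}

\begin{thm}[Cai~\cite{cai26}]
For constant $n_p$ and polylogarithmic $k$, Fair Top-$k$ Verification takes $O(nd)$ time.
\end{thm}

\begin{proof}
Find the $k$th largest score $\lambda$ by linear-time selection. Let $F$ contain the candidates scoring more than $\lambda$. Let $T$ contain, for each profile, $k$ of its candidates scoring exactly $\lambda$, or all of them if there are fewer. Tied candidates with equal profiles are exchangeable, so Lemma~\ref{lem:table} decides the instance.
\end{proof}

\subsection{Replacing the $k$-level-based algorithm}
Fix $d\ge2$ and put $N=n^{\lfloor d/2\rfloor}$. Assume $l=O(n)$, and number the candidates so that $u(1)\ge\dots\ge u(n)$.

A \emph{cutoff} is a pair $v=(w,\lambda)\in\mathbb R^d\times\mathbb R$ with $\sum_iw_i=1$. Cutoffs form a $d$-dimensional affine space. A candidate $c$ is \emph{above}, \emph{on} or \emph{below} $v$ according as $w\cdot p(c)$ is greater than, equal to or less than $\lambda$. We say that $v$ \emph{supports} $S$ if $S$ contains every candidate above $v$ and none below $v$. A set of size $k$ is a top-$k$ subset for $w$ exactly when some cutoff $(w,\lambda)$ supports it.

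Imposing $w_i\le w_i^o$ or $w_i\ge w_i^o$ for each $i$ covers $V$ by $2^d$ closed \emph{pieces}. On each piece, $\|w-w^o\|_1$ is affine. For a piece $W$ and a nonempty set $X\subseteq C$, define the polyhedron
\[
P_W(X)=\{(w,\lambda):\ w\in W,\ \ \lambda\ge w\cdot p(c)\text{ for all }c\in X\}.
\]
Fact~\ref{fact:hull} lists its vertices in $\tilde O(N)$ time. A vertex of a polyhedron remains a vertex of any smaller polyhedron containing it. So if $v$ is a vertex of $P_W(X)$ and $H\subseteq C$, then
\begin{equation}\label{eq:survive}
v\text{ is a vertex of }P_W(X\cup H)\quad\Longleftrightarrow\quad\text{no candidate of $H$ is above $v$.}
\end{equation}

\paragraph{Buckets and leaders.}
Let $t=(k+d)^2\lceil\log_2n\rceil$, and let $q$ be one of the first $t$ primes. Put two candidates in the same \emph{bucket} if they have the same profile and are congruent modulo $q$. Since $q=O(t\log t)$, the number of buckets is polylogarithmic.

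Call a cutoff $v$ \emph{good} if each bucket has at most one candidate above $v$. The \emph{leader} of a bucket at a good cutoff $v$ is its candidate above $v$, if it has one, and otherwise its smallest candidate on $v$. A bucket entirely below $v$ has no leader.

\begin{lem}\label{lem:isolate}
For every solution $(w^*,S^*)$, there are a prime $q$ among the first $t$, a piece $W$, a union $R$ of at most $d$ buckets, and a good vertex $v=(w,\lambda)$ of $P_W(R)$ with the following property: $v$ supports a fair set $S$ of leaders, and $(w,S)$ costs no more than $(w^*,S^*)$.
\end{lem}

\begin{proof}
Take a piece $W$ containing $w^*$. The cutoffs $(w,\lambda)$ with $w\in W$ that support $S^*$ form a nonempty polyhedron, given by the inequalities of $W$ and one inequality per candidate. It contains no line, because $W$ is bounded and each candidate bounds $\lambda$ on one side. The cost of $(w,S^*)$ is affine and bounded on this polyhedron, so it is minimized at a vertex $v=(w,\lambda)$.

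Choose $d$ tight inequalities that determine $v$, and let $D$ be the set of candidates occurring in them. Then $1\le|D|\le d$, since the inequalities of $W$ do not involve $\lambda$. All members of $D$ are on $v$, and the same $d$ equations show that $v$ is a vertex of $P_W(D)$.

The set $S^*\cup D$ has at most $k+d$ members, so the product of its positive pairwise differences is less than $2^t$. One of the first $t$ primes therefore does not divide this product. For that prime $q$, the members of $S^*\cup D$ lie in distinct buckets.

Every candidate above $v$ belongs to $S^*$. Hence $v$ is good, and if a member of $S^*\cup D$ is on $v$, then its bucket has no candidate above $v$. In particular, the union $R$ of the buckets meeting $D$ has no candidate above $v$. By~\eqref{eq:survive}, $v$ is a vertex of $P_W(R)$.

Finally, obtain $S$ by replacing each member of $S^*$ with the leader of its bucket. Members above $v$ are unchanged. A member $c$ on $v$ is replaced by some $c'\le c$ that is also on $v$ and has the same profile. The $k$ buckets are distinct, so $S$ is fair, $v$ supports $S$, and $u(S)\ge u(S^*)$.
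\end{proof}

\paragraph{Finding the leaders.}
Scanning all candidates at every vertex would be too slow. Instead, we test one set of candidates against all vertices together.

\begin{lem}\label{lem:test}
Given a piece $W$ and sets $R,H\subseteq C$ with $R\ne\emptyset$, one can determine the following for all vertices $v$ of $P_W(R)$, in $\tilde O(N)$ total time:
\begin{itemize}
\item[(a)] whether some candidate of $H$ is above $v$;
\item[(b)] if not, the smallest candidate of $H$ on $v$, or that there is none.
\end{itemize}
\end{lem}

\begin{proof}
Put $P=P_W(R\cup H)$. For (a), sort the vertex lists of $P_W(R)$ and $P$ by coordinates, compare them, and apply~\eqref{eq:survive}.

For (b), let $P_\varepsilon$ be obtained from $P$ by adding the inequalities
\begin{equation}\label{eq:raise}
\lambda-w\cdot p(c)\ge\varepsilon^c\qquad(c\in H),
\end{equation}
where $\varepsilon>0$ is sufficiently small. List its vertices, keeping $\varepsilon$ symbolic. This costs only a constant factor: each sign test concerns a polynomial in $\varepsilon$ with $O(1)$ terms, and its lowest nonzero term gives the sign.

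Only right-hand sides depend on $\varepsilon$. Solving the $d$ equations of a listed vertex therefore gives
\[
x(\varepsilon)=v+\sum_{c\in E}\varepsilon^cz_c,
\]
where $E$ indexes the equations taken from~\eqref{eq:raise}, and $v$ and the $z_c$ are independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $v$ is a vertex of $P$ and that all members of $E$ are on $v$.

If no candidate of $H$ is on $v$, then $x(\varepsilon)=v$. Otherwise, let $c$ be the smallest one. No power below $\varepsilon^c$ occurs in $x(\varepsilon)-v$. The power $\varepsilon^c$ must occur, because the left side of~\eqref{eq:raise} for $c$ is zero at $v$ and at least $\varepsilon^c$ at $x(\varepsilon)$. So the answer for $v$ is the lowest exponent in $x(\varepsilon)-v$.

It remains to check that every vertex $v$ of $P$ arises in this way. Choose a linear function $f$ whose minimum over $P$ is attained only at $v$. The polyhedron $P_\varepsilon\subseteq P$ contains $v+(0,\varepsilon)$, so it has a vertex with $f(x(\varepsilon))\le f(v)+O(\varepsilon)$. Then $f(x(0))\le f(v)+O(\varepsilon)$ too. Since $P$ has finitely many vertices, $x(0)=v$ once $\varepsilon$ is small enough.
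\end{proof}

The perturbation serves only to read off an index. All ties refer to the original scores.

\begin{lem}\label{lem:leaders}
Given $q$, $W$ and $R$, the good vertices of $P_W(R)$ can be listed in $\tilde O(N)$ time, each with its leaders above it and its leaders on it.
\end{lem}

\begin{proof}
For a bucket $B$, let $B_{i,0}$ and $B_{i,1}$ consist of its members whose $i$th binary digit is $0$ and $1$, respectively. Apply Lemma~\ref{lem:test} with $H$ equal to each of the polylogarithmically many sets $B$, $B_{i,0}$ and $B_{i,1}$.

Consider a vertex $v$. A bucket $B$ has two or more candidates above $v$ exactly when, for some $i$, both $B_{i,0}$ and $B_{i,1}$ have one. This decides whether $v$ is good. If $B$ has exactly one candidate above $v$, the answers to (a) spell out its binary digits. If $B$ has none, the answer to (b) for $B$ gives its leader, if any.
\end{proof}

\paragraph{Runtime analysis.}
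Algorithm~\ref{alg:main} tries every choice offered by Lemma~\ref{lem:isolate}.

\begin{algorithm}[ht]
\caption{Fair Top-$k$ Selection from vertex lists}\label{alg:main}
\begin{algorithmic}[1]
\For{each of the first $t$ primes $q$, each piece $W$, and each nonempty union $R$ of at most $d$ buckets}
  \For{each good vertex $v=(w,\lambda)$ of $P_W(R)$} \Comment{Lemma~\ref{lem:leaders}}
    \State $F\gets$ the leaders above $v$; \quad $T\gets$ the leaders on $v$
    \State Find a fair $S$ with $F\subseteq S\subseteq F\cup T$ maximizing $u(S)$ \Comment{Lemma~\ref{lem:table}}
    \State If $S$ exists, record $(w,S)$
  \EndFor
\EndFor
\State \Return a cheapest recorded pair, or ``no solution'' if none was recorded
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $d\ge2$ and $n_p$ be constants, let $k$ be polylogarithmic in $n$, and let $l=O(n)$. Under either objective, Fair Top-$k$ Selection can be solved deterministically in $\tilde O(n^{\lfloor d/2\rfloor})$ time. In particular, the time is $\tilde O(n)$ for $d=2,3$.
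\end{thm}

\begin{proof}
At a good vertex $v$, the set $F$ contains every candidate above $v$, and no leader is below $v$. So $v$ supports $S$, and every recorded pair is a solution. Conversely, by Lemma~\ref{lem:isolate}, for every solution the algorithm records one of no greater cost. The output is therefore correct.

There are $t$ primes and $2^d$ pieces, and each prime gives at most $(2^{n_p}q)^d$ unions $R$. The outer loop thus has polylogarithmically many iterations. Each takes $\tilde O(N)$ time for Lemma~\ref{lem:leaders}, and polylogarithmic time for Lemma~\ref{lem:table} at each of its $\tilde O(N)$ vertices.
\end{proof}

\begin{rmk}
The exponent of $k$ in this analysis is $O(d+n_p)$, whereas the bound on the backtracking search in~\cite{cai26} is $k^{2^{n_p}}$. On the other hand, trying all unions of $d$ buckets costs a large polylogarithmic factor. We do not propose Algorithm~\ref{alg:main} as a replacement for the practical algorithms of~\cite{cai26}.
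\end{rmk}

\section{Conclusion}
For small $k$ and few protected groups, fair top-$k$ selection reduces to polylogarithmically many convex hull computations. Hashing places an optimal cutoff at a vertex of one of the resulting polyhedra, the vertex lists reveal the candidates worth selecting there, and a knapsack table chooses among them. The argument is the same for every fixed dimension and for both objectives.

\begin{thebibliography}{99}
\bibitem{abms} P.~K. Agarwal, M.~de Berg, J.~Matou\v{s}ek, and O.~Schwarzkopf. Constructing levels in arrangements and higher order Voronoi diagrams. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{ayz} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{ah} B.~Aronov and S.~Har-Peled. On approximating the depth and related problems. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{asudeh} A.~Asudeh, H.~V. Jagadish, J.~Stoyanovich, and G.~Das. Designing fair ranking schemes. In \emph{SIGMOD}, 2019.
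\bibitem{cai25} G.~Cai. Finding a fair scoring function for top-$k$ selection: From hardness to practice. arXiv:2503.11575, 2025.
\bibitem{cai26} G.~Cai. Generalizing fair top-$k$ selection: An integrative approach. arXiv:2603.04689, 2026.
\bibitem{ccz} T.~M. Chan, P.~Cheng, and D.~W. Zheng. An optimal algorithm for higher-order Voronoi diagrams in the plane: The usefulness of nondeterminism. arXiv:2310.15363, 2023.
\bibitem{charnes} A.~Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica} 20, 1952.
\bibitem{chazelle} B.~Chazelle. An optimal convex hull algorithm in any fixed dimension. \emph{Discrete Comput. Geom.} 10, 1993. See also Princeton Technical Report TR-336-91.
\bibitem{cs} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{cm} G.~Cormode and S.~Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.} 30, 2005.
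\bibitem{em} H.~Edelsbrunner and E.~P. M\"ucke. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. \emph{ACM Trans. Graph.} 9, 1990.
\bibitem{fks} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM} 31, 1984.
\bibitem{pm} F.~P. Preparata and D.~E. Muller. Finding the intersection of $n$ half-spaces in time $O(n\log n)$. \emph{Theoret. Comput. Sci.} 8, 1979.
\end{thebibliography}

\end{document}
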